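\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\LL}{\mathcal L}
\newcommand{\F}{\mathcal F}
\newcommand{\B}{\mathcal B}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BL}{\mathrm{BL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Population-Based Training over Infinite Horizons:\\ Propagation of Chaos and the Role of Time-Scale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

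\begin{abstract}
Population-Based Training (PBT) alternates gradient training of $N$ networks with selection and mutation of their hyperparameters. Borghi, Im and Pareschi proved that, on a fixed time interval, the population converges to the solution of a kinetic equation as $N\to\infty$ and the update interval $\tau$ vanishes. We extend this limit to infinite horizons. For a confining loss and sufficiently fast training, the error on observables has the optimal order $N^{-1/2}+\tau$, uniformly in the ratio $\ve$ of the two time scales. The bound holds for all times if the hyperparameter space is bounded. In the unbounded case it holds for polynomially long times under a spectral condition. We also justify the averaged equation for the hyperparameters, previously derived formally, with an error of order $\ve$ at all times. Finally, we show that scale separation cannot be dropped. For a convex loss in one dimension and $\ve=1$, the kinetic solution can oscillate forever, and no finite population follows it.
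\end{abstract}

\tableofcontents

\section{Introduction}

Population-Based Training (PBT) tunes the hyperparameters of a neural network during training \citep{jaderberg}. Several networks are trained in parallel, and from time to time some of them are overwritten by perturbed copies of fitter ones. One expects the hyperparameters to settle after many such updates. A mathematical model can describe that outcome only if it remains accurate over long runs.

\citet{bip} proposed a kinetic model of PBT, with Langevin dynamics for the parameters and selection--mutation jumps for the hyperparameters. Their large-population theorem gives convergence of the empirical measure to the kinetic solution in the bounded-Lipschitz norm. The time interval is fixed, no rate is stated, and the constants in the proof grow exponentially with the horizon. They then let the ratio $\ve$ between the training and evolutionary time scales vanish, formally obtain an averaged equation, and study optimisation at that level. Whether either equation describes the algorithm at large times was left open.

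For related models more is known. \citet{borghiGA} gives finite-horizon rates for genetic algorithms. For a replicator--mutator equation, \citet{borghiRM} obtains the rate $N^{-1/d}+\tau$ in dimension $d\ge3$, with a constant of order $e^{C(1+T^2)}$ on $[0,T]$. Time-uniform bounds are classical for Feynman--Kac particle systems under strong mixing \citep{dmg,rousset,journel}. On non-compact spaces, long-time bounds were recently proved by \citet{dmgerber}, and the time-uniform rate $N^{-1/2}$ by \citet{dmgj}. These long-time results use the fact that the limiting flow is a normalised linear semigroup. PBT has this structure when all agents are replaced at every update, but in general it loses it in the asynchronous regime that leads to the kinetic equation. There the mean fitness divides the selection term and not the training term, so it changes their relative speed. The time-uniform results of \citet{vuckovic} for general nonlinear Markov chains take contraction or ergodicity as a hypothesis. For PBT, such a stability property is the main thing to be proved, and we show that it can fail.

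The paper makes three contributions.
\begin{itemize}
\item \textbf{Time-uniform large-population limit (Theorem~\ref{t:chaos}).} When training is confining and fast enough, the error is $O(N^{-1/2}+\tau)$, with a constant independent of time and of $\ve$. The horizon is infinite for bounded search spaces and polynomial in $N$ for unbounded ones.
\item \textbf{Rigorous two-time-scale reduction (Theorem~\ref{t:avg}).} The hyperparameter distribution stays within $O(\ve)$ of the averaged solution in total variation, at all times. The algorithm therefore follows the averaged equation with error $O(N^{-1/2}+\tau+\ve)$, with no relation required between $N$, $\tau$ and $\ve$.
\item \textbf{Failure without scale separation (Theorem~\ref{t:osc}).} We construct a problem that satisfies all our assumptions and for which, at $\ve=1$, the long-time error is bounded below independently of $N$ and $\tau$.
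\end{itemize}

Section~\ref{sec:model} recalls the model and states the main theorem. Section~\ref{sec:avg} treats the limit $\ve\to0$, Section~\ref{sec:osc} presents the counterexample, and Section~\ref{sec:end} discusses what remains open. The proofs are in the appendices.

\section{Modelling and large-population limit}\label{sec:model}

\subsection{The training algorithm}

We use the model of \citet{bip}. An agent is a point $x=(\theta,h)\in\RR^{d_\theta}\times H$, where the search space $H\subseteq\RR^{d_h}$ is closed and convex with non-empty interior. Set $d=d_\theta+d_h$. Given a loss $\LL$ and $\beta>0$, training keeps $h$ fixed and moves $\theta$ according to
\[
d\theta_s=-\nabla_\theta\LL(\theta_s,h)\,ds+\sqrt{2/\beta}\,dW_s .
\]
We denote its semigroup by $P_s$. Mutation is given by the kernel
\[
K\phi(\theta,h)=\EE\,\phi\big(\theta,\mathrm{Project}_H(h+\sigma\xi)\big),\qquad \xi\sim\mathcal N(0,I_{d_h}),\quad\sigma>0 .
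\]
Kernels act on functions from the left and on measures from the right, and $\ip\phi f=\int\phi\,df$. For a bounded fitness $\F$, let
\[
w=e^{\F-\inf\F},\qquad \kappa=\sup w,\qquad S\phi=w\,K\phi,\qquad \B[f]=\frac{fS}{\ip wf}.
\]
Thus $\B[f]$ is the law of an agent selected from $f$ proportionally to $e^\F$ and then mutated.

Fix $\tau\in(0,1]$ and $\ve>0$, and put $t_n=n\tau$. The agents $X^1,\dots,X^N$ start independently with law $f_0$ and repeat two steps.
\begin{enumerate}
\item On $[t_n,t_{n+1})$ they are trained independently, at speed $1/\ve$.
\item At time $t_{n+1}$ each agent, independently and with probability $\tau$, is replaced by an independent sample from $\B[f^N(t_{n+1}^-)]$.
\end{enumerate}
Here $f^N(t)=N^{-1}\sum_i\delta_{X^i_t}$ is the empirical measure.

\subsection{The kinetic description}

The many-agent model is
\begin{equation}\label{eq:pde}
\partial_tf=\frac1\ve\Big(\nabla_\theta\cdot(f\nabla_\theta\LL)+\beta^{-1}\Delta_\theta f\Big)+\B[f]-f,\qquad f(0)=f_0 .
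\end{equation}
We work with its mild form
\begin{equation}\label{eq:mild}
f(t)=e^{-t}f_0P_{t/\ve}+\int_0^te^{-(t-s)}\,\B[f(s)]P_{(t-s)/\ve}\,ds .
\end{equation}
The map $\B$ is Lipschitz in total variation on probability measures. Picard iteration therefore gives a unique solution of \eqref{eq:mild}. It is weakly continuous in time and solves \eqref{eq:pde} weakly.

When the loss is confining, training relaxes to the Gibbs measure $\mu_h(d\theta)\propto e^{-\beta\LL(\theta,h)}d\theta$. We then define
\[
\Pi\phi(h)=\int\phi(\theta,h)\,\mu_h(d\theta),\qquad \bar w=\Pi w,\qquad Q=\bar w\,K .
\]
Up to an additive constant, $\log\bar w$ is the effective fitness of \citet{bip}. Let $\Lambda\in[1,\kappa]$ be the spectral radius of $Q$ on bounded Borel functions on $H$.

\subsection{Propagation of chaos uniformly in time}

Our first assumption is weaker than that of \citet[Section 2.3]{bip}, since it asks for no regularity in $h$.

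\begin{assumption}\label{a:basic}
The loss $\LL$ is Borel and $C^1$ in $\theta$, and $\nabla_\theta\LL$ is bounded. The fitness $\F$ is Borel, bounded, and Lipschitz in $\theta$ uniformly in $h$.
\end{assumption}

The second assumption is needed only for long times. It keeps the population from escaping to infinity, and involves neither convexity of the loss nor uniqueness of the fittest point.

\begin{assumption}\label{a:long}\leavevmode
\begin{enumerate}
\item There are $c_0,R_0>0$ such that $\theta\cdot\nabla_\theta\LL(\theta,h)\ge c_0|\theta|$ for $|\theta|\ge R_0$ and $h\in H$.
\item For some $a>0$, $\int e^{a|\theta|}df_0<\infty$.
\item Either $H$ is bounded, or $\Lambda>\limsup_{|h|\to\infty}\bar w(h)$.
\end{enumerate}
\end{assumption}

Let $\mathcal C$ be the class of Borel functions with $|\phi|\le1$ that are $1$-Lipschitz in $\theta$. It contains the indicator of every Borel set of hyperparameters. As usual, $\|\nu\|_\BL$ is the supremum of $\ip\phi\nu$ over functions with $|\phi|\le1/2$ that are $1$-Lipschitz in $x$.

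\begin{theorem}\label{t:chaos}
Let Assumption~\ref{a:basic} hold and let $p\ge2$. Consider the estimate
\begin{equation}\label{eq:main}
\sup_{\phi\in\mathcal C}\big\|\ip\phi{f^N(t)-f(t)}\big\|_{L^p}\le C\Big(\frac1{\sqrt N}+\tau\Big)\qquad\text{for }N\ge1,\ \tau\in(0,1].
\end{equation}
\begin{enumerate}
\item[(i)] For every $f_0$, $\ve>0$ and $t_{\max}<\infty$, there is $C$ such that \eqref{eq:main} holds for $t\le t_{\max}$.
\item[(ii)] Let Assumption~\ref{a:long} also hold. There are $\ve_0>0$, independent of $p$, and $C$, independent of $N,\tau,\ve,t$, such that for $\ve\le\ve_0/p$ estimate \eqref{eq:main} holds
\[
\text{for all }t\ge0\ \text{ if $H$ is bounded},\qquad\text{for all }t\le N^p\ \text{ if $H$ is unbounded}.
\]
\item[(iii)] Under the assumptions of (ii), if $H$ is bounded and $\ve\le\ve_0/2$, then
\[
\sup_{t\ge0}\EE\|f^N(t)-f(t)\|_\BL\le C\big(N^{-1/d}+\tau\big),
\]
with $C$ independent of $N,\tau,\ve$. For $d=2$, $N^{-1/d}$ is replaced by $N^{-1/2}\log(1+N)$.
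\end{enumerate}
For bounded $H$, the threshold $\ve_0$ depends on $f_0$ only through the exponent $a$.
\end{theorem}

Part (i) implies the convergence $\EE\|f^N(t)-f(t)\|_\BL\to0$ proved by \citet{bip}, by tightness of $f(t)$ and the Arzel\`a--Ascoli theorem. It needs no moment of $f_0$. The main content of the theorem is in (ii) and (iii).

The proof adds up local errors along a stable flow, a well-known scheme \citep{dmg,schuh}. The new step is exponential stability of the nonlinear PBT flow, uniformly in $\tau$ and $\ve$ (Proposition~\ref{p:stab}). We prove it directly in the norm on random measures that appears in \eqref{eq:main}, so nothing is lost in the Monte Carlo rate. Details are in Appendix~\ref{app:chaos}.

\begin{remark}
The orders $N^{-1/2}$ and $N^{-1/d}$, $d\ge3$, are already optimal for independent samples at $t=0$ \citep{fg}. The order $\tau$ is optimal too. Let all agents start with the same interior hyperparameter $h_0$, and take $\phi=\mathbf 1_{\{h\ne h_0\}}$. For $t<\tau$ we have $\ip\phi{f^N(t)}=0$ and $\ip\phi{f(t)}=1-e^{-t}$.
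\end{remark}

\begin{remark}
The spectral condition for unbounded $H$ holds at high selection pressure. Suppose that $\F$ is continuous and $\limsup_{|h|\to\infty}\sup_\theta\F\le\sup\F-2c$ for some $c>0$. Choose balls $B\subset\RR^{d_\theta}$ and $B'\subset H$ with $\F\ge\sup\F-c$ on $B\times B'$. For the fitness $\alpha\F$ we have $Q\mathbf 1_{B'}\ge c'e^{\alpha(\operatorname{osc}\F-c)}\mathbf 1_{B'}$, with $c'>0$ independent of $\alpha$. Hence $\Lambda>e^{\alpha(\operatorname{osc}\F-2c)}\ge\limsup\bar w$ for large $\alpha$.
\end{remark}

\section{The two-time-scale limit}\label{sec:avg}

Let $\rho^N(t)$ and $\rho(t)$ be the $h$-marginals of $f^N(t)$ and $f(t)$. From the ansatz $f=\bar\rho\otimes\mu:=\bar\rho(dh)\mu_h(d\theta)$, \citet{bip} formally obtain
\begin{equation}\label{eq:avg}
\partial_t\bar\rho=\frac{\bar\rho\,Q}{\ip{\bar w}{\bar\rho}}-\bar\rho,\qquad\bar\rho(0)=\rho(0).
\end{equation}
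Time-uniform averaging is known for slow--fast diffusions; see \citet{xie} and the references there. In PBT the fast variable is also selected and inherited, which continually pushes it away from equilibrium. The next result shows that this effect is $O(\ve)$ and does not accumulate. We write $\rho_\infty$ for the probability measure with $\rho_\infty Q=\Lambda\rho_\infty$, constructed in Lemma~\ref{l:ground}.

\begin{theorem}\label{t:avg}
Let Assumptions~\ref{a:basic} and~\ref{a:long} hold, with $H$ bounded or not. There are $\ve_0,\lambda_0,C>0$ such that, for all $\ve\le\ve_0$ and $t\ge0$,
\[
\|\rho(t)-\bar\rho(t)\|_\TV\le C\ve,\qquad \|f(t)-\bar\rho(t)\otimes\mu\|_\TV\le C\big(\ve+e^{-\lambda_0t/\ve}\big).
\]
Moreover, \eqref{eq:pde} has a steady state $f^\ve_\infty$ such that
\[
\|f(t)-f^\ve_\infty\|_\TV+\|\bar\rho(t)-\rho_\infty\|_\TV\le Ce^{-\lambda_0t}.
\]
\end{theorem}

\begin{corollary}\label{c:joint}
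For $p,\ve,t$ as in Theorem~\ref{t:chaos}(ii), with $\ve_0$ reduced if necessary, and every Borel function $\phi:H\to[-1,1]$,
\begin{align*}
\big\|\ip\phi{\rho^N(t)-\bar\rho(t)}\big\|_{L^p}&\le C\big(N^{-1/2}+\tau+\ve\big),\\
\big\|\ip\phi{\rho^N(t)-\rho_\infty}\big\|_{L^p}&\le C\big(N^{-1/2}+\ve+e^{-\lambda_0t}\big).
\end{align*}
\end{corollary}

The second bound contains no term in $\tau$. Up to $O(N^{-1/2}+\ve)$, synchronous and asynchronous PBT thus reach the same hyperparameter distribution. The proofs are in Appendix~\ref{app:avg}.

\section{Persistent oscillations without scale separation}\label{sec:osc}

One may ask whether the smallness of $\ve$ is only a requirement of our proof. The following example shows that it is not.

\begin{theorem}\label{t:osc}
Let $d_\theta=1$, $H=[0,1]$, $\sigma>0$ and $\ve=1$. There exist a smooth convex Lipschitz loss $\LL(\theta)$, a bounded Lipschitz fitness $\F(\theta)\ge1$, a number $\beta>0$, a Dirac mass $f_0$ and a constant $c_*>0$ with the following properties. Assumptions~\ref{a:basic} and~\ref{a:long} hold, $f(t)$ has no weak limit as $t\to\infty$, and
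\[
\limsup_{t\to\infty}\EE\|f^N(t)-f(t)\|_\BL\ge c_*\qquad\text{for every }N\ge1\text{ and }\tau\in(0,1].
\]
\end{theorem}

For these same data and small $\ve$, Theorems~\ref{t:chaos} and~\ref{t:avg} give a time-uniform limit and convergence to equilibrium. The behaviour therefore changes with the training speed alone.

The mechanism is a delayed negative feedback. Training carries the agents past a narrow fitness peak and, some time later, across a fitness plateau. A colony grows on the peak and sends offspring down the loss. When they reach the plateau, the mean fitness rises and the colony almost dies out. It recovers only after the plateau has emptied, and the cycle starts again. A finite population is ergodic, so it cannot stay in phase with this cycle.

Cycles occur in selection--mutation equations with frequency-dependent fitness \citep{hofbauer}. Here the fitness is a fixed function, and the only nonlinearity is its normalisation. The contrast between an oscillating mean-field limit and ergodic finite systems is familiar from \citet{scheutzow}. The proof is in Appendix~\ref{app:osc}.

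\section{Conclusion and outlook}\label{sec:end}

Separation of time scales plays two roles in PBT. It yields a closed equation for the hyperparameters, and it makes the large-population description valid at large times. Without it, that description can fail for a convex one-dimensional loss.

Our threshold $\ve_0$ and our constants are not sharp. They depend on the selection pressure and on the mixing time of training, and through the latter on the dimension. It would be useful to locate the onset of oscillations. For unbounded search spaces we obtain polynomial horizons of any degree as $\ve\to0$, but we do not determine the longest possible horizon. Rank-based selection is not covered, because our stability proof uses the linear operator $Q$.

\appendix

\section{Notation}

We work in two settings. In the \emph{finite-horizon setting} only Assumption~\ref{a:basic} holds, $\ve$ is fixed, and $U=V\equiv1$. In the \emph{long-time setting} Assumption~\ref{a:long} also holds. We then decrease $a$ so that $a\le1$ and $a<\beta c_0$, and put
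\[
V(\theta)=e^{a\sqrt{1+|\theta|^2}},\qquad U=V^{1/p},\qquad\delta=p\ve .
\]
For a Borel function $\phi$ on $\RR^{d_\theta}\times H$, let
\[
\|\phi\|_0=\sup|\phi|/U,\qquad\|\phi\|_1=\|\phi\|_0+\sup_h\operatorname*{ess\,sup}_\theta|\nabla_\theta\phi|/U,
\]
where the second norm requires $\phi$ to be locally Lipschitz in $\theta$. The same symbols denote the dual norms of signed measures, so that $\|\nu\|_1\le\|\nu\|_0=\ip U{|\nu|}$. For a random signed measure we set
\[
\tn\nu_i=\sup_{\|\phi\|_i\le1}\|\ip\phi\nu\|_{L^p},\qquad i=0,1 .
\]
For measures on $H$, the norms $\|\cdot\|=\|\cdot\|_\TV$ and $\tn\cdot$ are defined in the same way, with test functions $|\phi|\le1$. We use three rules without further comment. If $A$ is a deterministic operator, $Z$ a random scalar and $\nu_0$ a deterministic measure, then
\[
\tn{\nu A}\le\|A\|\,\tn\nu,\qquad\tn{Z\nu}\le\|Z\|_{L^\infty}\tn\nu,\qquad\tn{Z\nu_0}=\|Z\|_{L^p}\|\nu_0\| .
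\]
Constants $C$ never depend on $N$ or $\tau$, and in the long-time setting they do not depend on $\ve$. In Sections~\ref{s:prelim} and~\ref{s:stab} they do not depend on $p$, and they depend on the initial datum only through $a$ and the displayed subscripts. Every smallness condition on $\delta$ is independent of $p$.

\section{Proof of Theorem~\ref{t:chaos}: propagation of chaos}\label{app:chaos}

We compare both $f^N$ and $f$ with the time-discrete model
\begin{equation}\label{eq:rec}
g_n=f_nP_{\tau/\ve},\qquad f_{n+1}=(1-\tau)g_n+\tau\B[g_n].
\end{equation}
Set $f^\tau(t)=f_nP_{(t-t_n)/\ve}$ on $[t_n,t_{n+1})$, so that $g_n=f^\tau(t_{n+1}^-)$. For $t\in[t_n,t_{n+1})$, and also for $t=t_{n+1}^-$, iteration gives
\begin{equation}\label{eq:duh}
f^\tau(t)=(1-\tau)^nf_0P_{t/\ve}+\tau\sum_{j=1}^n(1-\tau)^{n-j}\,\B[f^\tau(t_j^-)]P_{(t-t_j)/\ve}.
\end{equation}

\subsection{Preliminaries}\label{s:prelim}

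The operator $S$ is bounded for both norms $\|\cdot\|_i$, and
\begin{equation}\label{eq:Bid}
\B[\tilde g]-\B[g]=\frac{(\tilde g-g)S-\ip w{\tilde g-g}\,\B[g]}{\ip w{\tilde g}},\qquad\ip U{\B[g]}\le\kappa\ip Ug .
\end{equation}
Hence, for deterministic $g$ and random $\tilde g$,
\begin{equation}\label{eq:Blip}
\tn{\B[\tilde g]-\B[g]}_i\le C\ip Ug\,\tn{\tilde g-g}_i .
\end{equation}
As in the one-sided estimates of \citet{vuckovic} and \citet{borghiRM}, only the deterministic measure enters the constant.

We use Harris' theorem in the form of \citet{hm}. Let $P$ be a Markov kernel and $W\ge1$. Suppose that $PW\le\alpha W+b$ with $\alpha<1$, and that $P(x,\cdot)\ge c\,\nu$ on $\{W\le R\}$ for a probability $\nu$, some $c>0$ and some $R>2b/(1-\alpha)$. Then $P$ has a unique invariant probability $\pi$, and $\ip W{|\delta_xP^n-\pi|}\le Cr^nW(x)$. The constants $C$ and $r<1$ depend only on $\alpha,b,c,R$.

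\begin{lemma}[Training semigroup]\label{l:train}
In both settings, for $s>0$ and $i=0,1$,
\[
\|P_s\phi\|_i\le C\|\phi\|_i,\qquad\|\partial_sP_s\phi\|_0\le\omega(s)\|\phi\|_1,\qquad\omega(s)=C(1+s^{-1/2}).
\]
In the long-time setting there is $\gamma>0$, independent of $p$, such that
\begin{equation}\label{eq:erg}
\|\Pi\phi\|_\infty\le C\|\phi\|_0,\qquad\|(P_s-\Pi)\phi\|_i\le Ce^{-2\gamma s/p}\|\phi\|_i,
\end{equation}
and one may take $\omega(s)=C(1+s^{-1/2})e^{-2\gamma s/p}$.
\end{lemma}

\begin{proof}
\emph{Short times.} Let $G_z$ be the heat semigroup generated by $\beta^{-1}\Delta_\theta$, for complex $z$ with $0<|z|\le2$ and $|\arg z|\le\pi/4$. Since $U(\theta+y)\le e^{|y|}U(\theta)$, the Gaussian kernel gives
\[
\|G_z\phi\|_i\le C\|\phi\|_i,\qquad\|\nabla_\theta G_z\phi\|_0\le C|z|^{-1/2}\|\phi\|_0,\qquad\|G_z\phi-\phi\|_0\le C|z|^{1/2}\|\phi\|_1 .
\]
Put $b=-\nabla_\theta\LL$. It\^o's formula gives $P_s=G_s+\int_0^sP_{s-r}(b\cdot\nabla_\theta G_r)\,dr$. Iterating, we obtain for real $z$
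\[
P_z\phi=G_z\phi+\sum_{m\ge1}z^m\int G_{zr_0}(b\cdot\nabla_\theta G_{zr_1})\cdots(b\cdot\nabla_\theta G_{zr_m})\phi\;dr_1\cdots dr_m,
\]
where the integral is over $r_j>0$ with $r_0+\dots+r_m=1$. For all complex $z$ as above, the $\|\cdot\|_0$-norms of the $m$-th term and of its gradient are at most
\[
\frac{C^m|z|^{m/2}}{\Gamma(1+m/2)}\|\phi\|_0\qquad\text{and}\qquad\frac{C^m|z|^{(m-1)/2}}{\Gamma((m+1)/2)}\|\phi\|_0 .
\]
The series therefore extends $P_z\phi(x)$ holomorphically to the interior of the sector, and $P_z$ satisfies the three bounds stated for $G_z$. Cauchy's estimate for $P_z\phi-\phi$ on the disc $|z-s|\le s/2$ gives $\|\partial_sP_s\phi\|_0\le Cs^{-1/2}\|\phi\|_1$ for $s\le1$.

\emph{Ergodicity.} In the long-time setting, $a<\beta c_0$ implies $(\beta^{-1}\Delta_\theta+b\cdot\nabla_\theta)V\le-cV+C$ for some $c>0$, uniformly in $h$. The drift is bounded, so the transition density at time $1$ has a Gaussian lower bound that is uniform in $h$ \citep{aronson}. Harris' theorem gives $\Pi V\le C$ and $\ip V{|\delta_x(P_s-\Pi)|}\le Ce^{-2\gamma s}V(x)$. The measure $|\delta_x(P_s-\Pi)|$ has mass at most $2$, so H\"older's inequality yields \eqref{eq:erg} for $i=0$.

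\emph{Long times.} For $s\ge1$, write $P_s\phi=P_1\phi'$ and $\partial_sP_s\phi=\partial_rP_r\phi'|_{r=1}$, where $\phi'=P_{s-1}\phi$. The remaining claims follow from $\|P_1\phi'\|_1\le C\|\phi'\|_0$ and the short-time derivative bound. In the long-time setting we first subtract from $\phi'$ the invariant function $\Pi\phi$.
\end{proof}

Let $\tilde f^\tau$ solve \eqref{eq:rec} with a random initial datum, and let $f^\tau$ be a deterministic solution with $\ip U{f^\tau(s)}\le M$ for all $s$. Then \eqref{eq:duh}, \eqref{eq:Blip} and Gr\"onwall's inequality give
\begin{equation}\label{eq:crude}
\tn{\tilde f^\tau(t)-f^\tau(t)}_i\le Ce^{CMt}\,\tn{\tilde f_0-f_0}_i .
\end{equation}

The next lemma is a standard Perron--Frobenius argument.

\begin{lemma}[Ground state]\label{l:ground}
In the long-time setting there are a bounded function $\psi>0$, a probability $\rho_\infty$ on $H$ and $r<1$ such that $Q\psi=\Lambda\psi$, $\rho_\infty Q=\Lambda\rho_\infty$, $\ip\psi{\rho_\infty}=1$ and
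\[
\|\Lambda^{-m}Q^m\phi-\ip\phi{\rho_\infty}\psi\|_\infty\le Cr^m\|\phi\|_\infty .
\]
If $H$ is bounded, then $\inf\psi>0$.
\end{lemma}

\begin{proof}
Write $Q=Q'+Q''$ with $Q'=\mathbf 1_{\{|h|\le R\}}Q$, and choose $R$ so that $\|Q''\|<\Lambda$. The functions $K\phi$ with $|\phi|\le1$ are uniformly Lipschitz, so $Q'$ is compact. Thus the spectrum of $Q$ on $\{|z|=\Lambda\}$ consists of finitely many poles of the resolvent, and the rest lies in a smaller disc. Since $Q$ is positive, $\Lambda$ is one of these poles \citep[Chapter V]{schaefer}. Let $k$ be its order and let $D=\lim_{z\downarrow\Lambda}(z-\Lambda)^k(z-Q)^{-1}$. This operator is positive and non-zero, and $QD=DQ=\Lambda D$.

Put $\psi=D1$. The measures $K(h,\cdot)$ are mutually equivalent, so $\psi=Q\psi/\Lambda$ is positive everywhere. For fixed $h_0$, the positive functional $\ell(\phi)=D\phi(h_0)$ satisfies $\ell=\ell Q'(\Lambda-Q'')^{-1}$. It is a measure, because $Q'\mathbf 1_{A_n}\to0$ uniformly when $A_n\downarrow\emptyset$, by Dini's theorem. Let $\rho_\infty=\ell/\ell(1)$ and normalise $\psi$. The measure $\rho_\infty$ is equivalent to each $K(h,\cdot)$. If $k\ge2$, then $\psi$ lies in the range of $Q-\Lambda$, contradicting $\ip\psi{\rho_\infty}>0$. Hence $k=1$.

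Suppose that $Q\phi=z\phi$ with $|z|=\Lambda$ and $\phi\ne0$. The two sides of $|Q\phi|\le Q|\phi|$ have the same $\rho_\infty$-integral, so $\phi$ has constant argument almost everywhere. It does not vanish almost everywhere, since $\phi=Q\phi/z$. Therefore $\ip\phi{\rho_\infty}\ne0$. This forces $z=\Lambda$ and shows that the eigenspace is one-dimensional, which proves the estimate. Finally, $\psi\ge K\psi/\Lambda$, and $K\psi$ is continuous and positive. This gives the last claim.
\end{proof}

\subsection{Stability of the two-scale flow}\label{s:stab}

In this section we are in the long-time setting. Put $q=e^{-\gamma\tau/\delta}$. Then
\begin{equation}\label{eq:q}
\|(P_{m\tau/\ve}-\Pi)\phi\|_i\le Cq^{2m}\|\phi\|_i,\qquad\tau\sum_{m\ge1}q^m\le\delta/\gamma .
\end{equation}

\emph{The fast variable.} The distance from local equilibrium is $z_n=\|g_n(I-\Pi)\|_0$.

\begin{lemma}\label{l:fast}
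There is $\delta_0>0$ such that, if $\delta\le\delta_0$ and $\ip U{f_0}\le M$, then
\[
z_n\le C(Mq^{n+1}+\delta),\qquad\sup_t\ip U{f^\tau(t)}\le CM .
\]
\end{lemma}

\begin{proof}
We have $\ip U{g_j}\le C+z_j$. By \eqref{eq:duh} and \eqref{eq:q},
\[
z_n\le CMq^{2(n+1)}+C\tau\sum_{j<n}q^{2(n-j)}(1+z_j).
\]
Hence $z^*=\max_{j\le n}z_j/(Mq^{j+1}+\delta)$ satisfies $z^*\le C+C\delta z^*$. This gives the first bound for small $\delta$. The second then follows from \eqref{eq:rec}.
\end{proof}

\emph{The slow variable.} Let $\rho_n$ be the common $h$-marginal of $f_n$ and $g_n$. Let $r_n$ be the $h$-marginal of $g_n(I-\Pi)S$, so that $\|r_n\|\le\kappa\min(2,z_n)$. Since $\Pi S=Q$ on functions of $h$,
\[
\rho_{n+1}=(1-\tau)\rho_n+\tau\,\frac{\rho_nQ+r_n}{Z_n},\qquad Z_n=\ip w{g_n}=\ip{\bar w}{\rho_n}+\ip1{r_n}.
\]
We normalise by the ground state, setting
\[
m_n=\ip\psi{\rho_n},\qquad\nu_n=\rho_n/m_n,\qquad u_n=\nu_n-\rho_\infty .
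\]
Thus $\ip\psi{u_n}=0$. Define also
\[
D_n=\frac{Z_nm_{n+1}}{m_n}=(1-\tau)Z_n+\tau\Lambda+\tau\frac{\ip\psi{r_n}}{m_n},\qquad\bar D_n=(1-\tau)\ip{\bar w}{\rho_n}+\tau\Lambda .
\]
We have $\bar D_n\in[1,\kappa]$. Moreover $D_n=(1-\tau)Z_n+\tau\ip{S\psi}{g_n}/m_n\ge1/\kappa$, because $S\psi\ge Q\psi/\kappa\ge\psi/\kappa$. Substitution gives
\[
\nu_{n+1}-\nu_n=\frac\tau{D_n}\Big(\nu_n(Q-\Lambda)+\frac{r_n-\ip\psi{r_n}\nu_n}{m_n}\Big).
\]
With $Q_s=(1-s)I+sQ/\Lambda$, this becomes
\begin{equation}\label{eq:u}
u_{n+1}=u_nQ_{s_n}+\tau R_n,\qquad s_n=\frac{\tau\Lambda}{\bar D_n}\in\Big[\frac\tau\kappa,1\Big],
\end{equation}
where
\[
R_n=\frac{\bar D_n-D_n}{D_n\bar D_n}\,\nu_n(Q-\Lambda)+\frac{r_n-\ip\psi{r_n}\nu_n}{m_nD_n}.
\]
For $|\phi|\le1$, the number $\ip\phi{R_n}$ is a linear combination of $\ip1{r_n}$, $\ip\psi{r_n}$ and $\ip\phi{r_n}$. The coefficients are polynomials in $\tau$, $\ip\phi{\rho_n}$, $\ip{Q\phi}{\rho_n}$, $1/m_n$, $1/D_n$ and $1/\bar D_n$. When $m_n\ge\eta$, they are bounded Lipschitz functions of finitely many integrals of fixed bounded functions against $\rho_n$ and $r_n$.

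Mark with a tilde the quantities attached to a second, random solution. If $m_n\ge\eta$ and $\tilde m_n\ge\eta$, the preceding description and $\|r_n\|\le\kappa\min(2,z_n)$ give
\begin{equation}\label{eq:R}
\|R_n\|\le C_\eta z_n,\qquad\tn{\tilde R_n-R_n}\le C_\eta\big(\tn{\tilde r_n-r_n}+z_n\tn{\tilde\rho_n-\rho_n}\big).
\end{equation}
Omitting the index $n$, we also have $|\tilde s-s|\le\kappa\tau|\ip{\bar w}{\tilde\rho-\rho}|$ and
\begin{equation}\label{eq:urho}
\tilde\rho-\rho=\tilde m\big(\tilde u-u-\ip1{\tilde u-u}\rho\big),\qquad\tilde u-u=\big(\tilde\rho-\rho-\ip\psi{\tilde\rho-\rho}\nu\big)/\tilde m .
\end{equation}

\emph{An adapted norm.} Fix $\vartheta\in(\max(r,1/2),1)$ and put $\lambda=(1-\vartheta)/(4\kappa)$. From now on we assume $\delta\le\min(\delta_0,\gamma/(2\lambda))$. For a random measure $u$ on $H$ with $\ip\psi u=0$, let
\[
|u|_\phi=\sum_{m\ge0}\vartheta^{-m}\big|\ip{\Lambda^{-m}Q^m\phi}u\big|,\qquad\tn u_*=\sup_{|\phi|\le1}\big\||u|_\phi\big\|_{L^p}.
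\]
Lemma~\ref{l:ground} gives $\tn u\le\tn u_*\le C\tn u$. The inequality $|uQ/\Lambda|_\phi\le\vartheta|u|_\phi$ holds for each realisation. Therefore
\begin{equation}\label{eq:contr}
\tn{uQ_s}_*\le(1-4\lambda\tau)\tn u_*\qquad\text{for every random }s\in[\tau/\kappa,1].
\end{equation}
Suppose that $\ip U{f_0}\le M$ and $m_j\ge\eta$ for $j<n$. By \eqref{eq:u}, \eqref{eq:R}, \eqref{eq:contr} and Lemma~\ref{l:fast},
\begin{equation}\label{eq:udecay}
\|u_n\|\le Ce^{-4\lambda t_n}\|u_0\|+C_\eta\tau\sum_{j<n}(1-4\lambda\tau)^{n-1-j}z_j\le Ce^{-4\lambda t_n}\|u_0\|+C_\eta\delta\big(1+Me^{-\lambda t_n}\big).
\end{equation}
We call a solution of \eqref{eq:rec} \emph{$\eta$-regular} if $m_n\ge\eta$ for all $n$.

\begin{lemma}\label{l:reg}
If $H$ is bounded, every solution is $\eta$-regular with $\eta=\inf\psi$. In general, given $M,m>0$, there are $\eta,\delta_1>0$ such that for $\delta\le\delta_1$ every solution with $\ip U{f_0}\le M$ and $\ip\psi{f_0}\ge m$ is $\eta$-regular.
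\end{lemma}

\begin{proof}
The first claim is immediate. For the second, note that $1/m_n=1+\ip1{u_n}\le1+\|u_n\|$ and $\|u_0\|\le1+1/m$. With the constants of \eqref{eq:udecay}, choose $1/\eta=2+C(1+1/m)$, and then $\delta_1$ so that $C_\eta\delta_1(1+M)\le1$. Induction on $n$ gives $m_n\ge\eta$.
\end{proof}

\begin{proposition}[Exponential stability]\label{p:stab}
For every $\eta>0$ there is $\delta_\eta>0$ such that the following holds for $\delta\le\delta_\eta$. Let $(f_n)$ be a deterministic $\eta$-regular solution of \eqref{eq:rec} with $\ip U{f_0}\le M$. Let $(\tilde f_n)$ be a solution with random initial datum that is almost surely $\eta$-regular. Then
\[
\tn{\tilde f_n-f_n}_i\le C_{\eta,M}\,e^{-\lambda t_n}\,\tn{\tilde f_0-f_0}_i,\qquad i=0,1 .
\]
\end{proposition}

\begin{proof}
Let $c_\eta\in(0,1]$ be a small constant, fixed below. By Lemma~\ref{l:fast} and \eqref{eq:udecay}, if $\delta_\eta$ is small then $z_n+\|u_n\|\le c_\eta$ after a time that depends only on $\eta$ and $M$. Up to that time we use \eqref{eq:crude}. After a shift of time, we may thus assume that $z_n+\|u_n\|\le c_\eta$ for all $n$. In particular $\ip U{g_n}\le C$.

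Assume that $E=\tn{\tilde f_0-f_0}_i$ is finite, and put
\[
X_n=\tn{\tilde u_n-u_n}_*,\qquad Y_n=\tn{(\tilde g_n-g_n)(I-\Pi)}_i .
\]
By \eqref{eq:urho}, $X_0\le C_\eta E$ and $\tn{\tilde\rho_n-\rho_n}\le CX_n$. Hence $\tn{\tilde g_n-g_n}_i\le CX_n+Y_n$. Also $\tn{\tilde r_n-r_n}\le CY_n$. From \eqref{eq:u},
\[
\tilde u_{n+1}-u_{n+1}=(\tilde u_n-u_n)Q_{\tilde s_n}+(\tilde s_n-s_n)\,u_n(Q/\Lambda-I)+\tau(\tilde R_n-R_n).
\]
Using \eqref{eq:R} and \eqref{eq:contr}, and fixing $c_\eta$ small enough, we get
\begin{equation}\label{eq:X}
X_{n+1}\le\big(1-4\lambda\tau+C_\eta\tau(\|u_n\|+z_n)\big)X_n+C_\eta\tau Y_n\le(1-2\lambda\tau)X_n+C_\eta\tau Y_n .
\end{equation}
For the fast part, \eqref{eq:duh}, \eqref{eq:Blip} and \eqref{eq:q} give
\begin{equation}\label{eq:Y}
Y_n\le Cq^{2(n+1)}E+C\tau\sum_{j<n}q^{2(n-j)}(X_j+Y_j).
\end{equation}
Let $X^*=\max_{j\le n}e^{\lambda t_j}X_j$, and define $Y^*$ likewise. Summing \eqref{eq:X} gives $X^*\le X_0+C_\eta Y^*$. Since $qe^{\lambda\tau}\le1$, \eqref{eq:Y} gives $Y^*\le CE+C\delta(X^*+Y^*)$. For small $\delta_\eta$ it follows that $X^*+Y^*\le C_\eta E$. We conclude with $\tn{\tilde f_{n+1}-f_{n+1}}_i\le C\tn{\tilde g_n-g_n}_i$.
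\end{proof}

\subsection{The limit $N\to\infty$}

From here on, constants may depend on $p$ and $f_0$. We use the inequalities of \citet{burkholder}: for martingale differences $d_l$, the $L^p$-norms of $\sum d_l$ and $(\sum d_l^2)^{1/2}$ are comparable, with constants depending only on $p$. In particular,
\begin{equation}\label{eq:init}
\tn{f^N(0)-f_0}_0\le CN^{-1/2}.
\end{equation}

\begin{lemma}[Local sampling error]\label{l:localN}
Start the agents from deterministic positions, and let $\tilde f^\tau$ solve \eqref{eq:rec} with datum $f^N(0)$. Put $v_0=\ip V{f^N(0)}$. In both settings, with $\delta$ small in the long-time one,
\[
\sup_{t\ge0}\EE\ip V{f^N(t)}\le Cv_0,\qquad\sup_{t\le T}\tn{f^N(t)-\tilde f^\tau(t)}_0\le C_T\,v_0^{1/p}N^{-1/2}.
\]
The constants depend neither on the positions nor on $\ve$.
\end{lemma}

\begin{proof}
\emph{Martingale decomposition.} Fix $\|\phi\|_0\le1$ and $t\in[t_n,t_{n+1})$, or $t=t_{n+1}^-$. For $0\le j\le n$ put $\phi_j=(1-\tau)^{n-j}P_{(t-t_j)/\ve}\phi$, and let
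\[
\mathcal M^i=\phi(X^i_t)-\phi_0(X^i_0)-\tau\sum_{j=1}^n\ip{\phi_j}{\B[f^N(t_j^-)]}.
\]
Then $f^N$ satisfies \eqref{eq:duh} with an additional term $\Xi(t)$, where $\ip\phi{\Xi(t)}=N^{-1}\sum_i\mathcal M^i$. The variable $\mathcal M^i$ is the sum of the increments
\begin{gather*}
(1-\tau)\phi_j(X^i_{t_j^-})-\phi_{j-1}(X^i_{t_{j-1}}),\\
\phi_j(X^i_{t_j})-(1-\tau)\phi_j(X^i_{t_j^-})-\tau\ip{\phi_j}{\B[f^N(t_j^-)]},
\end{gather*}
for $1\le j\le n$, and of $\phi(X^i_t)-\phi_n(X^i_{t_n})$. Call them $d^i_l$, in chronological order. Given the history of the whole system before step $l$, the variables $d^1_l,\dots,d^N_l$ are centred and independent.

\emph{Moments.} There is nothing to prove if $V\equiv1$. Otherwise, apply the same decomposition to $V$, which is integrable after finitely many steps, and take expectations. Since $P_sV\le C+Ce^{-2\gamma s}V$,
\[
\EE\ip V{f^N(t_{n+1}^-)}\le Cv_0+C\ve\max_{1\le j\le n}\EE\ip V{f^N(t_j^-)}.
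\]
For small $\ve$ these moments are at most $Cv_0$. One more selection and training step gives the bound at every $t$.

\emph{Fluctuations.} Ordered first by $l$ and then by $i$, the $d^i_l$ form a single sequence of martingale differences. We apply Burkholder's upper bound to this sequence, then Minkowski's inequality, and then Burkholder's lower bound to each agent:
\[
\Big\|\sum_i\mathcal M^i\Big\|_{L^p}^2\le C\sum_i\Big\|\sum_l(d^i_l)^2\Big\|_{L^{p/2}}\le C\sum_i\|\mathcal M^i\|_{L^p}^2\le CN\Big(\frac1N\sum_i\EE|\mathcal M^i|^p\Big)^{2/p}.
\]
Since $|\phi_j|\le CU$ and $U^p=V$, the last average is at most $C_Tv_0$. Hence $\tn{\Xi(t)}_0\le C_Tv_0^{1/p}N^{-1/2}$.

\emph{Conclusion.} Subtract \eqref{eq:duh} for $\tilde f^\tau$. When $U\equiv1$, the claim follows from \eqref{eq:Blip} and Gr\"onwall's inequality, for every $\ve$. In particular $\|\ip w{f^N-\tilde f^\tau}\|_{L^p}\le C_TN^{-1/2}$, including at left limits. For general $U$, insert this bound in \eqref{eq:Bid}, together with $\ip U{\tilde f^\tau}\le Cv_0^{1/p}$ from Lemma~\ref{l:fast}. We obtain
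\[
\tn{\B[f^N]-\B[\tilde f^\tau]}_0\le C\tn{f^N-\tilde f^\tau}_0+C_Tv_0^{1/p}N^{-1/2},
\]
and Gr\"onwall's inequality applies again.
\end{proof}

In the finite-horizon setting, Lemma~\ref{l:localN}, \eqref{eq:crude} and \eqref{eq:init} give
\begin{equation}\label{eq:Nfinite}
\sup_{t\le t_{\max}}\tn{f^N(t)-f^\tau(t)}_0\le CN^{-1/2}.
\end{equation}

\emph{Iteration over blocks.} Consider now the long-time setting. By Lemmas~\ref{l:fast} and~\ref{l:reg}, for small $\delta$ there are $M,m>0$ such that the solution of \eqref{eq:rec} with datum $f_0$ satisfies
\begin{equation}\label{eq:margin}
\ip U{f_n}\le M-1,\qquad\ip\psi{f_n}\ge2m\qquad\text{for all }n .
\end{equation}
These numbers do not depend on $p$, because $U\le V$. If $H$ is unbounded, let $\mathcal K$ be the set of probabilities $g$ with $\ip Ug\le M$ and $\ip\psi g\ge m$. If $H$ is bounded, let $\mathcal K$ be the set of all probabilities. By Lemma~\ref{l:reg}, for small $\delta$ all solutions starting in $\mathcal K$ are $\eta$-regular with a common $\eta$. We also require $\delta\le\delta_\eta$. For bounded $H$, these conditions involve $f_0$ only through $a$.

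Choose $T\ge1$ with $C_{\eta,M}e^{-\lambda T}\le1/2$, and a multiple $T_*$ of $\tau$ in $[T,T+1]$. Define
\[
\Omega_l=\{f^N(jT_*)\in\mathcal K\text{ for all }0\le j<l\},\qquad E_l=\tn{\mathbf 1_{\Omega_l}(f^N-f^\tau)(lT_*)}_0 .
\]
Restart \eqref{eq:rec} at time $lT_*$, from $f^N(lT_*)$ on $\Omega_{l+1}$ and from $f^\tau(lT_*)$ elsewhere. Proposition~\ref{p:stab} compares the restarted solution with $f^\tau$. On $\Omega_{l+1}$, Lemma~\ref{l:localN} compares it with $f^N$, conditionally on the history up to $lT_*$. Since $\EE\ip V{f^N(lT_*)}\le C$, we obtain
\[
E_{l+1}\le\tfrac12E_l+CN^{-1/2}.
\]
With \eqref{eq:init}, this gives $E_l\le CN^{-1/2}$ for all $l$. Inside a block we use \eqref{eq:crude} in place of Proposition~\ref{p:stab}, and find
\begin{equation}\label{eq:Nlong}
\tn{\mathbf 1_{\Omega_{l+1}}(f^N-f^\tau)(t)}_0\le CN^{-1/2},\qquad t\in[lT_*,(l+1)T_*).
\end{equation}
For bounded $H$ the indicator equals one.

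Let $H$ be unbounded. On $\Omega_l\setminus\Omega_{l+1}$, the error $e=(f^N-f^\tau)(lT_*)$ satisfies $\ip Ue\ge1$ or $|\ip\psi e|\ge m$, by \eqref{eq:margin}. Markov's inequality bounds the probability of this event by $CE_l^p$. Hence $\mathbb P(\Omega_{l+1}^c)\le C(1+t)N^{-p/2}$. Now run the argument with $3p$ in place of $p$. For $t\le N^p$, the exceptional event then has probability at most $CN^{-p/2}$. Thus, for bounded or unbounded $H$ and for $\ve,t$ as in Theorem~\ref{t:chaos}(ii),
\begin{equation}\label{eq:Nfinal}
\sup_{|\phi|\le1}\big\|\ip\phi{f^N(t)-f^\tau(t)}\big\|_{L^p}\le CN^{-1/2}.
\end{equation}

\subsection{The limit $\tau\to0$}

\begin{lemma}[Local discretisation error]\label{l:localtau}
Let $f$ and $f^\tau$ solve \eqref{eq:mild} and \eqref{eq:rec} from the same datum, whose $U$-moment is at most $M$. In both settings,
\[
\sup_{t\le T}\|f(t)-f^\tau(t)\|_1\le C_{T,M}\,\tau .
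\]
\end{lemma}

\begin{proof}
On $[0,T]$ the $U$-moments of both solutions are bounded, since $P_sU\le CU$ and $\ip U{\B[g]}\le\kappa\ip Ug$. Put
\[
a_l=\int_{l\tau/\ve}^{(l+2)\tau/\ve}\omega(s)\,ds .
\]
Then $\sum_{0\le l\le T/\tau}a_l\le C$. In the long-time setting this bound is uniform in $\ve$, because $\omega$ is integrable on $(0,\infty)$.

Let $t\in[t_n,t_{n+1})\cap[0,T]$, $1\le j\le n$ and $s\in[t_{j-1},t_j)$. The expressions \eqref{eq:duh} for $f^\tau(s)$ and $f^\tau(t_j^-)$ differ only in their training times. Lemma~\ref{l:train} therefore gives
\[
\|f^\tau(t_j^-)-f^\tau(s)\|_1\le Ca_{j-1}+C\tau\sum_{l\le j-2}a_l\le C(a_{j-1}+\tau).
\]
We also have $|(1-\tau)^{n-j}-e^{-(t-s)}|\le C\tau$. By \eqref{eq:Blip} and Lemma~\ref{l:train},
\[
\Big\|(1-\tau)^{n-j}\B[f^\tau(t_j^-)]P_{(t-t_j)/\ve}-e^{-(t-s)}\B[f^\tau(s)]P_{(t-s)/\ve}\Big\|_1\le C(\tau+a_{j-1}+a_{n-j}).
\]
Integrating over $s$ and summing over $j$ gives at most $C\tau$. The remaining interval $[t_n,t]$ and the difference $(1-\tau)^n-e^{-t}$ also contribute $O(\tau)$. Hence $f^\tau$ satisfies \eqref{eq:mild} up to an error $C\tau$ in $\|\cdot\|_1$. We conclude by \eqref{eq:Blip} and Gr\"onwall's inequality.
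\end{proof}

Every $\phi\in\mathcal C$ has $\|\phi\|_1\le2$. Lemma~\ref{l:localtau} and \eqref{eq:Nfinite} thus prove part (i).

For part (ii), put $E_l'=\|(f-f^\tau)(lT_*)\|_1$, so that $E_0'=0$. We have $\|U\|_1\le2$ and $\|\psi\|_1\le C$. By \eqref{eq:margin}, there is $c>0$ such that $E'_l\le c$ implies $\ip U{f(lT_*)}\le M$ and $f(lT_*)\in\mathcal K$. In that case, restart \eqref{eq:rec} from $f(lT_*)$. Lemma~\ref{l:localtau} and Proposition~\ref{p:stab} with $i=1$ give $E'_{l+1}\le E'_l/2+C_1\tau$.

If $2C_1\tau\le c$, induction yields $E'_l\le2C_1\tau$ for all $l$. Lemma~\ref{l:localtau} and \eqref{eq:crude} extend this to intermediate times, so that
\begin{equation}\label{eq:taulong}
\sup_{t\ge0}\,\sup_{\phi\in\mathcal C}|\ip\phi{f(t)-f^\tau(t)}|\le C\tau .
\end{equation}
If $2C_1\tau>c$, then \eqref{eq:taulong} holds because $|\phi|\le1$. Together with \eqref{eq:Nfinal}, this proves (ii).

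\subsection{The bounded-Lipschitz norm}

Let $H$ be bounded, $p=2$ and $e=f^N(t)-f^\tau(t)$. We use the usual dyadic decomposition, as in \citet{fg}. Let $\mathcal D_l$ be the partition of $\RR^{d_\theta}\times H$ induced by the dyadic cubes of side $2^{-l}$, and put $U_A=\inf_AU$. Apply \eqref{eq:Nlong} to finite sums $\sum_A\pm U_A\mathbf 1_A$ and average over independent signs. This gives
\[
\sum_{A\in\mathcal D_l}U_A^2\,\EE\,e(A)^2\le C/N .
\]
Since $H$ is bounded and $U$ grows exponentially, $\sum_AU_A^{-2}\le C2^{dl}$. The Cauchy--Schwarz inequality yields $\EE\sum_A|e(A)|\le C2^{dl/2}N^{-1/2}$.

Approximate a bounded Lipschitz function by functions that are constant on the cells of $\mathcal D_0,\dots,\mathcal D_L$, and telescope. We obtain
\[
\EE\|e\|_\BL\le C2^{-L}+CN^{-1/2}\sum_{l=0}^L2^{(d/2-1)l}.
\]
Taking $L=\lceil d^{-1}\log_2N\rceil$ and adding \eqref{eq:taulong} proves (iii). \qed

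\section{Proof of Theorem~\ref{t:avg}: averaging}\label{app:avg}

Take $p=2$ and $\ve$ small, so that $(f_n)$ is $\eta$-regular.

\emph{Discrete comparison.} Let $\bar\rho_n$ be the explicit Euler scheme for \eqref{eq:avg} with step $\tau$. This is the recursion for $\rho_n$ with $r_n=0$. The corresponding normalised variable therefore satisfies $\bar u_{n+1}=\bar u_nQ_{\bar s_n}$, and \eqref{eq:contr} gives $\|\bar u_n\|\le Ce^{-4\lambda t_n}$. Subtracting from \eqref{eq:u},
\[
u_{n+1}-\bar u_{n+1}=(u_n-\bar u_n)Q_{s_n}+(s_n-\bar s_n)\,\bar u_n(Q/\Lambda-I)+\tau R_n .
\]
Since $4\lambda\tau\le1/2$, the numbers $X_n=\tn{u_n-\bar u_n}_*$ satisfy
\[
X_0=0,\qquad X_{n+1}\le(1-4\lambda\tau)\big(1+C\tau e^{-4\lambda t_n}\big)X_n+C\tau z_n .
\]
The product of the factors $1+C\tau e^{-4\lambda t_n}$ is bounded uniformly in $\tau$. Lemma~\ref{l:fast} and \eqref{eq:q} then give $X_n\le C\tau\sum_{j<n}(1-4\lambda\tau)^{n-1-j}z_j\le C\ve$. By \eqref{eq:urho} and $g_n\Pi=\rho_n\otimes\mu$,
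\begin{equation}\label{eq:disc}
\begin{gathered}
\|\rho_n-\bar\rho_n\|\le C\ve,\qquad\|\bar\rho_n-\rho_\infty\|\le Ce^{-4\lambda t_n},\\
\|g_n-\bar\rho_n\otimes\mu\|_\TV\le C\big(\ve+e^{-\gamma t_{n+1}/(2\ve)}\big).
\end{gathered}
\end{equation}

\emph{Continuous time.} Fix $t>0$, take $\tau=t/(n+1)$ and let $n\to\infty$. The right-hand side of \eqref{eq:avg} is Lipschitz in total variation, so $\bar\rho_n\to\bar\rho(t)$. By \eqref{eq:taulong} and $\|f_{n+1}-g_n\|_\TV\le2\tau$, we have $g_n\to f(t)$ weakly. The total variation norm is weakly lower semicontinuous. Hence \eqref{eq:disc} gives the three estimates of the theorem that involve $\bar\rho$, with $\lambda_0=\min(\lambda,\gamma/2)$.

\emph{Steady state.} Apply Proposition~\ref{p:stab} to $(f_n)_n$ and $(f_{n+l})_n$. This gives $\|f_{n+l}-f_n\|_\TV\le Ce^{-\lambda t_n}$ for all $l$. Letting $\tau\to0$, we get $\|f(t+s)-f(t)\|_\TV\le Ce^{-\lambda t}$ for all $s,t\ge0$. Thus $f(t)$ converges at this rate. The limit is stationary, since solutions of \eqref{eq:mild} depend continuously on their datum in total variation. \qed

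\medskip
The first bound of Corollary~\ref{c:joint} follows from Theorems~\ref{t:chaos} and~\ref{t:avg}. The second follows from \eqref{eq:Nfinal} and the first line of \eqref{eq:disc}, since $f^\tau(t)$ has marginal $\rho_n$ on $[t_n,t_{n+1})$.

\section{Proof of Theorem~\ref{t:osc}: persistent oscillations}\label{app:osc}

The notation of this appendix is independent of the previous ones.

\subsection{Construction}

Let $\LL$ be smooth and convex, with drift $b=-\LL'$ equal to $1$ for $\theta\le10$ and to $-1$ for $\theta\ge11$. Let $\zeta$ be the continuous function that equals $1$ on $[4,7]$, vanishes outside $[3,8]$, and is linear in between. Set
\[
A=10^7,\qquad k=\beta\sqrt{0.26},\qquad w_0(\theta)=\frac{2k^2}\beta\operatorname{sech}^2(k\theta),\qquad w=1+w_0+A\zeta .
\]
We take $\F=1+\log w$ and $f_0=\delta_{(10,0)}$. Assumptions~\ref{a:basic} and~\ref{a:long} hold for every $\beta$. We will choose $\beta$ large. Below, $o(1)$ denotes a quantity that tends to zero as $\beta\to\infty$, uniformly in time.

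Nothing depends on $h$. For smooth $\phi(\theta)$ whose derivatives up to order two grow at most exponentially, \eqref{eq:mild} gives
\begin{equation}\label{eq:weak}
\frac d{dt}\ip\phi f=\ip{\beta^{-1}\phi''+b\phi'+(cw-1)\phi}f,\qquad c(t)=\frac1{\ip w{f(t)}}\le1 .
\end{equation}
Let $J=c\ip{w_0}f$ be the birth rate on the peak, and let $m=\ip\zeta f$ be the mass on the plateau. These functions are continuous, and $1=c+J+cAm$. In particular
\begin{equation}\label{eq:c}
J\le1,\qquad1-c\le J+Am,\qquad c\le(1+Am)^{-1}.
\end{equation}

\subsection{Oscillation of the kinetic solution}

\emph{Mass near the peak.} We use the test functions
\[
\chi_0(\theta)=e^{-\beta\theta/2},\qquad\chi(\theta)=e^{-\beta\theta/2}\operatorname{sech}(k\theta).
\]
The second comes from the ground state of the classical P\"oschl--Teller potential. Direct computation gives
\[
\beta^{-1}\chi_0''+\chi_0'=-\frac\beta4\chi_0,\qquad\beta^{-1}\chi''+\chi'=\Big(\frac\beta{100}-w_0\Big)\chi .
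\]
Since $k\ge\beta/2$, we have $\chi\le\min(2,\chi_0)$, $w_0\le\min(\beta,2\beta\chi)$ and $w_0\chi_0\le2\beta$. The functions $(b-1)\chi'$ and $(b-1)\chi_0'$ vanish for $\theta\le10$, and for large $\beta$ they take values in $[0,e^{-\beta}]$.

Put $x=\ip\chi f$ and $y=\ip{\chi_0}f$. Then
\begin{equation}\label{eq:xy}
0<x\le\min(2,y),\qquad J\le2\beta x .
\end{equation}
For large $\beta$, and in particular $\beta\ge20A$, \eqref{eq:weak} and \eqref{eq:c} give
\begin{gather}
\Big(\frac\beta{100}-1-\beta(J+Am)\Big)x\le x'\le\Big(\frac\beta{100}+A\Big)x+e^{-\beta},\label{eq:x}\\
y'\le-\frac\beta5y+\beta\min(2,cy)+e^{-\beta}.\label{eq:y}
\end{gather}
Since $y(0)=e^{-5\beta}$, inequality \eqref{eq:y} implies $y\le11$ at all times.

\emph{Transport to the plateau.} We claim that, for $t\ge10$,
\begin{equation}\label{eq:transport}
e^{-7}\int_{t-6.5}^{t-4.5}J(s)\,ds-o(1)\le m(t)\le e^{10A}\int_{t-10}^{t-2}J(s)\,ds+o(1).
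\end{equation}
For $s\in[t-10,t]$, put $\Phi(s)=\ip{P_{t-s}\zeta}{f(s)}$ and $j(s)=c(s)\ip{w_0P_{t-s}\zeta}{f(s)}$. By \eqref{eq:mild}, $-\Phi+j\le\Phi'\le A\Phi+j$. As $\Phi(t)=m(t)$, it follows that
\[
\int_{t-10}^te^{-(t-s)}j(s)\,ds\le m(t)\le e^{10A}\Big(\Phi(t-10)+\int_{t-10}^tj(s)\,ds\Big).
\]
Let $\varphi_u$ be the flow of $\dot\theta=b(\theta)$. The functions $b$ and $\zeta$ are Lipschitz and do not depend on $\beta$. Hence $P_u\zeta=\zeta\circ\varphi_u+o(1)$, uniformly in $\theta$ and $u\le10$.

For $\theta\ge-1$ we have $\varphi_{10}(\theta)\ge9$. The mass of $\{\theta<-1\}$ is at most $11e^{-\beta/2}$, because $y\le11$. Thus $\Phi(t-10)=o(1)$.

Next, $w_0=o(1)$ on $\{|\theta|\ge1/2\}$. For $|\theta|\le1/2$, the value $\zeta(\varphi_u(\theta))$ is $0$ when $u\le2$ and $1$ when $4.5\le u\le6.5$. Therefore $j(s)=o(1)$ when $t-s\le2$, and $j(s)\ge J(s)-o(1)$ when $4.5\le t-s\le6.5$. Since always $0\le j\le J$, this proves \eqref{eq:transport}.

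\emph{One cycle.} Put $\eta=e^{-10A}/(8000A)$. Call $s$ a \emph{reset time} if $y(s)\le e^{-\beta/7}$. The time $0$ is a reset time. We show that, for one fixed large $\beta$, every reset time $s$ is followed by another.

\begin{enumerate}
\item \emph{The peak stays inactive.} By \eqref{eq:xy} and the upper bound in \eqref{eq:x}, on $[s,s+10]$ we have
\[
J\le2\beta e^{\beta/10+10A}\big(e^{-\beta/7}+10e^{-\beta}\big)<\eta .
\]

\item \emph{The peak recovers.} Let $t_*>s+10$ be the first time after $s$ at which $J=\eta$, possibly infinite. The upper bound in \eqref{eq:transport} gives
\begin{equation}\label{eq:low}
Am(t)\le\frac1{500}\qquad\text{for }s+10\le t\le t_*+2 .
\end{equation}
On $[s+10,t_*)$, the lower bound in \eqref{eq:x} then gives $(\log x)'\ge7\beta/1000-1>0$. Since $x\le2$, the time $t_*$ is finite.

\item \emph{A burst of births occurs.} By \eqref{eq:xy}, $x(t_*)\ge\eta/(2\beta)$ and $x(t_*+1)\le2$. Integrating the lower bound in \eqref{eq:x} and using \eqref{eq:low},
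\[
\log\frac{4\beta}\eta\ge\frac{8\beta}{1000}-1-\beta\int_{t_*}^{t_*+1}J .
\]
For large $\beta$ this gives $\int_{t_*}^{t_*+1}J\ge1/200$.

\item \emph{The burst suppresses the peak.} We have $Ae^{-7}/200>45$. The lower bound in \eqref{eq:transport} therefore gives
\begin{equation}\label{eq:high}
Am(t)\ge20\qquad\text{for }t_*+5.5\le t\le t_*+6.5 .
\end{equation}
On this interval $c\le1/20$, so \eqref{eq:y} gives $y'\le-3\beta y/20+e^{-\beta}$. Hence
\[
y(t_*+6.5)\le11e^{-3\beta/20}+e^{-\beta}\le e^{-\beta/7},
\]
and $t_*+6.5$ is a reset time.
\end{enumerate}

The cycle repeats indefinitely. Each of \eqref{eq:low} and \eqref{eq:high} thus holds on arbitrarily late intervals of length one. In particular $\ip\zeta{f(t)}$ does not converge.

\subsection{Comparison with the finite population}

Fix $N$ and $\tau$. The parameters $(\theta^1,\dots,\theta^N)$ at the times $t_n$ form a Markov chain on $\RR^N$. Let $V(\theta)=e^{\sqrt{1+\theta^2}}$. As in Lemma~\ref{l:train}, $P_\tau V\le\alpha V+C$ for some $\alpha<1$. The function $(w-1)V$ is bounded, so $\ip V{\B[g]}\le\ip{wV}g\le\ip Vg+C$ for every probability $g$. Consequently $W=N^{-1}\sum_iV(\theta^i)$ satisfies the drift condition of Harris' theorem.

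The sublevel sets of $W$ are compact. On each of them the training step satisfies a minorisation, by the Gaussian lower bound, and composition with the selection step preserves it. By Harris' theorem, $\EE\ip\zeta{f^N(t_n)}$ converges as $n\to\infty$.

Every closed interval of length one in $[0,\infty)$ contains some $t_n$. By \eqref{eq:low} and \eqref{eq:high},
\[
\limsup_{n\to\infty}\big|\EE\ip\zeta{f^N(t_n)}-m(t_n)\big|\ge\frac{20-1/500}{2A}\ge\frac9A .
\]
The function $\zeta-1/2$ is admissible in the bounded-Lipschitz norm. The theorem follows with $c_*=9/A$. \qed

\end{document}
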